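\documentclass[onecolumn,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,booktabs}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cD}{\mathcal D}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\bs}[1]{\mathbf{#1}}

\begin{document}

\title{Momentum in Differentially Private ADMM:\\ A Sharp Threshold at Condition Number $5/4$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study DP-AccADMM, the method of Xu et al.\ that adds Nesterov momentum to gradient-perturbed linearized ADMM for minimizing $f(x)+g(Ax)$. We ask for which matrices $A$ the momentum helps. The answer changes when the condition number $\kappa$ of $AA^T$ crosses $5/4$. If $\kappa<5/4$, the optimization error of the last iterate is $O(1/T^2)$ for all smooth convex $f$ and convex $g$, with a fixed penalty and without restarts or strong convexity. For every $\kappa>5/4$, the worst-case error on Lipschitz problems is $\Theta(1/\sqrt T)$, even when the step size and penalty are tuned to $T$ and $A$. Hence the usual private accuracy $\xi$ is reached in $O(\xi^{-1/2})$ iterations below the threshold, and requires $\Theta(\xi^{-2})$ iterations in the worst case above it. The known guarantee without momentum is $O(\xi^{-1})$. We also prove that, on the graph-guided fused Lasso over any graph with an edge, no fixed choice of parameters makes the worst-case error tend to zero.
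\end{abstract}

\section{Introduction}
\IEEEPARstart{M}{odels} trained on personal records can reveal those records, and differential privacy (DP) \cite{dwork} is the standard way to limit this leakage. A first-order method is usually made private by adding noise to its gradients. Each further iteration then costs a pass over the data and a share of the privacy budget, so the number of iterations matters.

Many structured learning tasks are empirical risk minimization (ERM) problems of the form
\begin{equation}\label{eq:erm}
\min_{x\in\R^d}\ \Big\{F(x):=f(x)+g(Ax)\Big\},\qquad f=\frac1n\sum_{i=1}^n f_i ,
\end{equation}
where $f_i$ is the loss on the $i$-th record, $g$ is a simple regularizer and $A$ is a public matrix. The linearized alternating direction method of multipliers (ADMM) suits this problem because it needs only $\nabla f$, the proximal map of $g$, and products with $A$ and $A^T$.

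Xu et al.\ \cite{xu} proposed a gradient-perturbed version, DP-ADMM. For $A$ of full row rank they bounded the optimization error of its averaged iterates by $O(1/T)$. They also proposed DP-AccADMM, which applies Nesterov's extrapolation to the primal and dual variables. It converged faster in their experiments, and they left its analysis open.

Linearization removes the linear system in $A$ from the $x$-update. Without momentum, the conditioning of $A$ then affects only the constant in the $O(1/T)$ bound. We ask whether this remains true with momentum: \emph{for which constraint matrices is DP-AccADMM an accelerated method, and what is its rate on the others?} Write $\kappa$ for the condition number of $AA^T$. We prove the following.
\begin{itemize}
\item If $\kappa<5/4$, DP-AccADMM has the accelerated rate $O(1/T^2)$, plus the usual noise term of an accelerated gradient method (Theorem~\ref{th:fast}).
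\item For every $\kappa>5/4$, its best-tuned worst-case rate is exactly $T^{-1/2}$, the rate of the subgradient method (Theorems~\ref{th:slow} and~\ref{th:lower}). This is our main result. If the penalty is bounded away from zero, the lower bound also holds for every weighted average of the iterates, so momentum destroys the $O(1/T)$ guarantee of DP-ADMM.
\item On the graph-guided fused Lasso, the application in \cite{xu}, the worst-case error has a positive lower bound that does not depend on $T$ (Theorem~\ref{th:graph}).
\end{itemize}

Section~\ref{sec:rel} fixes the setting and reviews earlier work, and Section~\ref{sec:pre} collects background. Section~\ref{sec:main} states the privacy and utility results. Section~\ref{sec:graph} treats the fused Lasso, and Section~\ref{sec:con} concludes. All proofs are in the appendices.

\section{Related Work}\label{sec:rel}

\subsection{Problem Setting}
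ADMM treats (\ref{eq:erm}) as the minimization of $f(x)+g(y)$ subject to $Ax=y$. Let $x_*$ be a minimizer, $y_*=Ax_*$ and $F_*=F(x_*)$. Let $p_*\in\partial g(y_*)$ satisfy $\nabla f(x_*)+A^Tp_*=0$. The convergence criterion of \cite{xu} is
\[
R(x,y)=f(x)-f(x_*)-\ip{\nabla f(x_*)}{x-x_*}+g(y)-g(y_*)-\ip{p_*}{y-y_*}.
\]
On feasible pairs it is the excess risk: $R(x,Ax)=F(x)-F_*$. We put $\kappa=\lambda_{\max}(AA^T)/\lambda_{\min}(AA^T)$, which is finite exactly when $A$ has full row rank.

\subsection{Earlier Results}
Goldstein et al.\ \cite{goldstein} proved an $O(1/T^2)$ dual rate for non-linearized ADMM with Nesterov momentum when both terms are strongly convex and one is quadratic. For general convex problems they used restarts. Fran\c{c}a et al.\ \cite{franca} obtained accelerated rates for continuous-time models. Poon and Liang \cite{poon} showed that ADMM spirals locally on polyhedral problems, and explained why momentum can then fail. That mechanism underlies our Lemma~\ref{lem:floor}. Their analysis is local and does not give a worst-case rate.

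Other works redesign the algorithm. Optimal $O(1/T)$ rates for general convex problems are obtained in \cite{ouyang,lilin}. Condat et al.\ \cite{condat} recently obtained $O(1/T^2)$ rates in several regimes for a different primal--dual method, whose momentum schedule can depend on the spectrum of $AA^T$. Our threshold concerns plain Nesterov extrapolation and is not an oracle lower bound for (\ref{eq:erm}). It also differs from the slow last-iterate rate of ordinary ADMM \cite{davis}, which averaging repairs.

On the privacy side, Kuru et al.\ \cite{kuru} analyzed accelerated gradient methods without splitting, and \cite{cyffers,chan} studied privacy amplification for ADMM without momentum. We know of no earlier utility bound, upper or lower, for DP-AccADMM.

Our proofs borrow several ideas. The upper bounds use the weighted summation of \cite{nesterov,beck}, inequalities summed over a whole trajectory as in \cite{lessard}, and the inexact-oracle argument of \cite{devolder}. The lower bound prescribes a trajectory and then interpolates a convex function \cite{taylor}. Rotating trajectories were used in this way against the heavy-ball method in \cite{goujaud}. The new step is to use such a rotation to make a \emph{proximal} method discover coordinates one at a time, as a subgradient method does in the classical example of \cite{nemirovski}.

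\section{Preliminaries}\label{sec:pre}
\textbf{Notations.} We write $\|\cdot\|$ for the Euclidean norm and its operator norm, $x[i]$ for a coordinate, and $e_i$ for a standard basis vector. The letters $c,C$ denote positive constants that may change between occurrences.

\subsection{Differential Privacy}
\begin{definition}[\cite{dwork}]
A mechanism $\mathcal A$ is $(\epsilon,\delta)$-DP if $\Pr[\mathcal A(D)\in S]\le e^\epsilon\Pr[\mathcal A(D')\in S]+\delta$ for every event $S$, whenever $D'$ arises from $D$ by replacing one record.
\end{definition}
We use three facts about R\'enyi differential privacy (RDP) of order $\alpha>1$ \cite{mironov}. Adding $N(0,\sigma^2I)$ noise to a query of $\ell_2$-sensitivity $b$ costs $\alpha b^2/(2\sigma^2)$. Costs add under adaptive composition. A total cost $r$ implies $(r+\log(1/\delta)/(\alpha-1),\delta)$-DP.

\subsection{Nesterov's Accelerated Method}
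Let $\theta_0=0$ and $\theta_{t+1}=(1+\sqrt{1+4\theta_t^2})/2$. For $t\ge1$,
\[
\theta_t^2=\theta_{t-1}^2+\theta_t,\qquad t/2\le\theta_t\le t .
\]
The momentum weights are $\beta_t=(\theta_t-1)/\theta_{t+1}\in[0,1)$, so $\beta_1=0$ and $\beta_t\to1$. For any sequence $(z_t)_{t\ge0}$ we write
\[
\hat z_0=z_0,\qquad \hat z_t=z_t+\beta_t(z_t-z_{t-1}),\qquad \cD z_t=z_t-\hat z_{t-1}\qquad(t\ge1).
\]
For large $t$, the operator $\cD$ is close to a second difference.

\section{Differentially Private Accelerated ADMM}\label{sec:main}

\subsection{The Algorithm}
Algorithm~\ref{alg} is DP-AccADMM with its $x$-update in closed form. In \cite{xu} the step size is $s=\eta/\gamma$ with $\gamma\ge\eta\rho\|A\|^2+1$, which amounts to $s\rho\|A\|^2<1$. We call $s,\rho>0$ \emph{admissible} if
\[
s\rho\|A\|^2\le1 .
\]
The parameters are constant during a run, but may depend on $T$.

We make one change. In \cite{xu}, $u_0$ is computed from the unperturbed gradient $\nabla f(x_0)$, so $y_1$ is a deterministic function of the data. We take $u_0=0$. The two choices coincide in our main hard instance, where $f=0$.

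\begin{algorithm}[t]
\caption{DP-AccADMM \cite{xu}, started from a public $x_0$ and $u_0=0$}\label{alg}
\begin{algorithmic}[1]
\FOR{$t=1,\dots,T$}
\STATE $y_t=\arg\min_y\{g(y)+\frac\rho2\|A\hat x_{t-1}-y+\hat u_{t-1}\|^2\}$;
\STATE $x_t=\hat x_{t-1}-s[\nabla f(\hat x_{t-1})+P_t+\rho A^T(A\hat x_{t-1}-y_t+\hat u_{t-1})]$, with fresh $P_t\sim N(0,\sigma^2I_d)$;
\STATE $u_t=\hat u_{t-1}+Ax_t-y_t$;
\STATE $\hat x_t=x_t+\beta_t(x_t-x_{t-1})$, \ $\hat u_t=u_t+\beta_t(u_t-u_{t-1})$;
\ENDFOR
\RETURN $x_T,y_T$.
\end{algorithmic}
\end{algorithm}

\subsection{Privacy Guarantee Analysis}
The following assumption is in force throughout.
\begin{assumption}
Each $f_i$ is convex and $L_f$-smooth, with $\|\nabla f_i\|\le G_f$. The function $g$ is real-valued and convex, and $F$ has a minimizer.
\end{assumption}

The noise calibration is standard.
\begin{theorem}[Privacy guarantee]\label{th:priv}
Let $0<\epsilon\le\log(1/\delta)$. The whole sequence of iterates of Algorithm~\ref{alg} is $(\epsilon,\delta)$-DP if
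\begin{equation}\label{eq:sigma}
\sigma^2=\frac{16\,G_f^2\,T\log(1/\delta)}{n^2\epsilon^2}.
\end{equation}
\end{theorem}

\subsection{Utility Below the Threshold}
When $A$ has full row rank, let $x_T^\sharp=x_T+A^\dagger(y_T-Ax_T)$. This post-processed point satisfies $Ax_T^\sharp=y_T$.

\begin{theorem}[Accelerated utility guarantee]\label{th:fast}
Let $s,\rho$ be admissible. Suppose that $\mu:=5s\rho\,\lambda_{\min}(AA^T)-4>0$ and $sL_f\le\mu/1000$. Then each of
\[
\E R(x_T,y_T),\qquad \E F(x_T^\sharp)-F_*,\qquad \mu\rho\,\E\|Ax_T-y_T\|^2
\]
is at most
\[
C\left(\frac{\|x_0-x_*\|^2}{sT^2}+\frac{\|p_*\|^2}{\mu\rho T^2}+\frac{sT\sigma^2d}{\mu}\right),
\]
where $C$ is absolute. Parameters satisfying these hypotheses exist if and only if $\kappa<5/4$.
\end{theorem}
The proof is in Appendix B. We have not optimized the constant $1000$. For Lipschitz $g$ and $\sigma=0$, the first and third bounds also give $F(x_T)-F_*=O(1/T)$ without post-processing.

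\subsection{Utility Above the Threshold}
For Lipschitz regularizers a slower bound holds for all matrices.

\begin{theorem}[General utility guarantee]\label{th:slow}
Let $A$ be arbitrary and $g$ be $M$-Lipschitz. If $s,\rho$ are admissible and $sL_f\le1/2$, then
\[
\E F(x_T)-F_*\le\frac{2\|x_0-x_*\|^2}{sT^2}+\frac{136\,TM^2}{\rho}+2sT\sigma^2d .
\]
\end{theorem}

Call a problem a \emph{unit instance} if $\|A\|=1$ and each of $L_f$, $G_f$, $M$ and $\|x_0-x_*\|$ is at most $1$. On unit instances with $\sigma=0$, the choice $s=T^{-3/2}/2$, $\rho=T^{3/2}$ gives error $O(T^{-1/2})$. This cannot be improved once $\kappa>5/4$. The restriction $s\le1$ below is the usual condition $s\le1/L_f$ for this class.

\begin{theorem}[Lower bound]\label{th:lower}
For every $\kappa>5/4$ there is $c>0$ with the following property. For every $T\ge1$ there is a diagonal matrix $A$ of size $O_\kappa(T)$, with $\|A\|=1$ and with $AA^T$ of condition number $\kappa$, such that the following hold for all admissible $s,\rho$ with $s\le1$.
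\begin{enumerate}
\item[(i)] There is a unit instance with this matrix on which
\[
\E F(x_T)-F_*\ge c/\sqrt T\qquad\text{for all }0\le\sigma\le\sigma_0 .
\]
Here $\sigma_0>0$ depends only on $T$ and $\kappa$.
\item[(ii)] Let $\sigma=0$. There is a unit instance with this matrix on which every convex combination $(\bar x,\bar y)$ of $(x_1,y_1),\dots,(x_T,y_T)$ satisfies
\[
\min\big\{R(\bar x,\bar y),\ F(\bar x)-F_*,\ F(A^{-1}\bar y)-F_*\big\}\ge c\min\{1,\rho\}/\sqrt T .
\]
\end{enumerate}
\end{theorem}

Theorems~\ref{th:slow} and~\ref{th:lower} are proved in Appendices C and D. Here is an informal account of the constant $5/4$. Let $q$ be an eigenvalue of $s\rho AA^T$, and replace $\beta_t$ by $1$. With $f=0$, the linear part of the iteration has a rotating solution in which the multiplier is $p_t=e^{i\omega t}$ and
\[
\rho y_t=\nu p_t,\qquad \nu=(1-q)\,b\,(2-b),\qquad b=2-2\cos\omega=\sqrt{q/(1-q)} .
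\]
The multiplier must be a subgradient of $g$ at $y_t$. Convexity permits this with room to spare when $\nu>0$, that is, when $q<4/5$. That room is enough to hide a Nemirovski-type function. Admissibility keeps all eigenvalues at most $1$, so $\kappa>5/4$ forces one of them below $4/5$.

\subsection{Gradient Complexity}
Let $\xi=\sqrt{d\log(1/\delta)}/(n\epsilon)$, the benchmark accuracy for private convex ERM \cite{bassily}, and assume $\xi\le1$.

\begin{corollary}\label{cor}
Consider unit instances, with $\sigma$ given by (\ref{eq:sigma}). Constants may depend on $\kappa$.
\begin{enumerate}
\item[(i)] If $\kappa<5/4$, then $T=O(\xi^{-1/2})$ iterations give $\E F(x_T^\sharp)-F_*=O(\xi)$.
\item[(ii)] If $\kappa>5/4$, then $T=O(\xi^{-2})$ iterations give $\E F(x_T)-F_*=O(\xi)$. No admissible tuning with $s\le1$ and $T=o(\xi^{-2})$ achieves this uniformly in $n$ and $d$.
\end{enumerate}
\end{corollary}
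The gradient complexities are thus $O(n\xi^{-1/2})$ and $\Theta(n\xi^{-2})$. For comparison, \cite{xu} gives $O(n\xi^{-1})$ for DP-ADMM in the criterion $R$. The lower bound uses large $n$ and $d$, so that the noise in each coordinate is small.

\section{Graph-Guided Fused Lasso}\label{sec:graph}
The regularizers in Theorem~\ref{th:lower} are built for the purpose, but the instability also occurs with the $\ell_1$-norm. Let $g=\lambda\|\cdot\|_1$ and $A=[W;I]$, where $W$ has a row $(e_i-e_j)^T$ for each edge $\{i,j\}$ of a graph.

\begin{theorem}\label{th:graph}
Suppose that the graph has an edge, $s,\rho$ are admissible, and $\sigma=0$. For every $T\ge1$ and $r>0$ there are a linear loss with $\|\nabla f\|\le\lambda\sum_a\|a\|$, the sum being over the rows of $A$, and a starting point within distance $r$ of a minimizer, such that
\[
F(x_T)-F_*\ge c\,\lambda\min\big\{r,\ \lambda\sqrt{s/\rho}\big\}.
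\]
The constant $c>0$ is absolute.
\end{theorem}
The proof is in Appendix E. The instance depends on $T$ but the bound does not, so no worst-case guarantee with fixed parameters can tend to zero. This bound, for small $\lambda$, and the middle term in Theorem~\ref{th:slow} both scale as $\lambda^2$. The experiments of \cite{xu} use $\lambda=10^{-5}$, so our results are consistent with the speed-up reported there.

\section{Conclusions and Further Work}\label{sec:con}
The effect of Nesterov momentum on private linearized ADMM is decided by the constraint matrix. Below condition number $5/4$, it takes the square root of the iteration bound of DP-ADMM. Above $5/4$, it squares that bound in the worst case.

We have not determined the rate at $\kappa=5/4$, or the best-tuned rate for the $\ell_1$-norm on a fixed graph. We also do not know whether the factor $\min\{1,\rho\}$ in Theorem~\ref{th:lower}(ii) can be removed, or how restarts change the picture.

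\appendix
\subsection*{Appendix A: Proof of Theorem~\ref{th:priv}}
\begin{proof}
The iterates are functions of $T$ adaptive noisy gradient queries, each of sensitivity $2G_f/n$. Their total RDP cost is $\alpha\epsilon^2/(8\log(1/\delta))$. Take $\alpha=1+2\log(1/\delta)/\epsilon\le3\log(1/\delta)/\epsilon$. The resulting DP parameter is at most $3\epsilon/8+\epsilon/2\le\epsilon$.
\end{proof}

\subsection*{Appendix B: Proof of Theorem~\ref{th:fast}}
We need two lemmas. The first is also used in the later appendices.

\begin{lemma}\label{lem:form}
Given $x_0,u_0$, the sequences $x_t,y_t,u_t$ follow the updates of Algorithm~\ref{alg} if and only if there are $p_t\in\partial g(y_t)$ with
\begin{equation}\label{eq:form}
\cD x_t=-s\big(\nabla f(\hat x_{t-1})+P_t+A^Tp_t\big),\qquad u_t=p_t/\rho+A\cD x_t,\qquad y_t=Ax_t-\cD u_t .
\end{equation}
\end{lemma}
\begin{proof}
The third equation is the $u$-update. Given it, the second says that $p_t=\rho(A\hat x_{t-1}-y_t+\hat u_{t-1})$. The first is then the $x$-update, and $p_t\in\partial g(y_t)$ is the optimality condition that determines $y_t$.
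\end{proof}

The next lemma is an analogue of a familiar angle bound for products of orthogonal projections. It is the source of the constant $4/5$.

\begin{lemma}\label{lem:three}
If $K_1,K_2,K_3$ are linear maps of norm at most $1$ on a Euclidean space, then
$\ip{a}{(I-K_3)(I-K_2)(I-K_1)a}\ge-2\|a\|^2$ for all $a$.
\end{lemma}
\begin{proof}
Put $w_0=a$ and $w_i=(I-K_i)w_{i-1}$. Then
$c_i:=2\ip{w_i}{w_{i-1}}-\|w_i\|^2=\|w_{i-1}\|^2-\|K_iw_{i-1}\|^2\ge0$. Expanding the squares shows that
\[
2\ip a{w_3}+4\|a\|^2=2c_1+c_2+\tfrac12c_3+\tfrac12\|w_3-w_2+2a\|^2+\tfrac12\|w_2-2w_1+2a\|^2 .\qedhere
\]
\end{proof}

\emph{Normalization.} Pass to the variables $x/\sqrt s$, $\sqrt\rho\,y$, $\sqrt\rho\,u$, $p/\sqrt\rho$, $\sqrt s\,P$ and the matrix $\sqrt{s\rho}\,A$. Then (\ref{eq:form}) holds with $s=\rho=1$ and $\|A\|\le1$. The constants $L_f,M^2,\sigma^2$ become $sL_f,M^2/\rho,s\sigma^2$. Translate so that $x_*=0$ and $y_*=0$. Put
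\[
v_t=\cD x_t,\qquad w_t=\hat x_{t-1}=x_t-v_t,\qquad h_t=\nabla f(w_t).
\]

\emph{Weighted sequences.} For a sequence $z$, let $\bs z=(\theta_tz_t)_{t=1}^T$. On arrays $a=(a_1,\dots,a_T)$, with $a_0=0$ and the Euclidean inner product, define
\[
(\Delta a)_t=a_t-a_{t-1},\qquad (Ua)_t=a_t-(\theta_{t-1}/\theta_t)\,a_{t-1}.
\]
Each of $\Delta$, $U$ and $U^*$ is the identity minus a map of norm at most $1$. So each has norm at most $2$, and
\begin{equation}\label{eq:U}
\max\{\|Ua\|^2,\|U^*a\|^2\}\le2\ip a{Ua}.
\end{equation}
Direct substitution gives
\begin{equation}\label{eq:second}
(U\bs z)_t=\theta_tz_t-(\theta_t-1)z_{t-1},\qquad (\theta_t\cD z_t)_{t=1}^T=\Delta U\bs z-(z_0,0,\dots,0),
\end{equation}
and, for any sequences $a$ and $z$,
\begin{equation}\label{eq:sum}
\sum_{t=1}^T\big(\theta_{t-1}^2\ip{a_t}{z_t-z_{t-1}}+\theta_t\ip{a_t}{z_t}\big)=\ip{\bs a}{U\bs z}.
\end{equation}
The same weights make function values telescope, since $\theta_{t-1}^2+\theta_t=\theta_t^2$.

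Let $Z_t=(U\bs x)_t$ and $Z_0=x_0$. By (\ref{eq:second}), $\bs v_t=Z_t-Z_{t-1}$. Since $h_t+A^Tp_t=-v_t-P_t$, we obtain
\begin{equation}\label{eq:energy}
\ip{\bs h+A^T\bs p}{U\bs x}\le\tfrac12\|x_0\|^2-\tfrac12\|\bs v\|^2+\|\bs P\|\|\bs v\|+\Xi,\qquad \Xi=-\sum_t\ip{\bs P_t}{Z_{t-1}} .
\end{equation}
The vector $Z_{t-1}$ is a Lipschitz function of $P_1,\dots,P_{t-1}$, so $\E\Xi=0$. Also $\E\|\bs P\|^2\le T\theta_T^2\sigma^2d$.

\begin{proof}[Proof of Theorem~\ref{th:fast}]
Subtract from $f$ and $g$ the affine functions that appear in $R$, and subtract $p_*$ from $p_t$ and $u_t$. This preserves (\ref{eq:form}). Now $f,g\ge0$ vanish at $0$, $R(x,y)=f(x)+g(y)$, and $u_0=-p_*$. The function $f$ is $L$-smooth with $L=\mu/1000$. The spectrum of $Q=AA^T$ lies in $[q,1]$, where $\mu=5q-4\in(0,1]$.

\emph{Step 1: convexity.} Apply the subgradient inequality at $y_t$ to the points $y_{t-1}$ and $0$, with weights $\theta_{t-1}^2$ and $\theta_t$. By (\ref{eq:sum}),
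\[
\theta_T^2g(y_T)\le\ip{\bs p}{U\bs y}.
\]
For $f$, use $f(w_t)-f(w)\le\ip{h_t}{w_t-w}-\|h_t-\nabla f(w)\|^2/(2L)$ in the same way. This gives $\theta_T^2f(w_T)+\Sigma/(2L)\le\ip{\bs h}{U\bs w}$, where
\[
\Sigma=\sum_t\big(\theta_{t-1}^2\|h_t-h_{t-1}\|^2+\theta_t\|h_t\|^2\big)=H^2-\|\bs h_T\|^2,\qquad H^2:=2\ip{\bs h}{U\bs h}.
\]
Since $\Sigma\ge0$ and $f(w_T)\ge\|h_T\|^2/(2L)$, it follows that
\[
\tfrac12\theta_T^2f(w_T)+H^2/(4L)\le\ip{\bs h}{U\bs w}.
\]
Put $V=\theta_T^2(g(y_T)+\frac12f(w_T))$, $B=H+2\|\bs P\|$ and $\Gamma=U\Delta U$. Add the bounds for $f$ and $g$. Substitute $\bs w=\bs x-\bs v$ and $\bs y=A\bs x-\Delta U\bs u+(u_0,0,\dots,0)$. By (\ref{eq:U}) and (\ref{eq:energy}),
\begin{equation}\label{eq:master}
V+\frac{H^2}{4L}+\frac12\|\bs v\|^2+\ip{\bs p}{\Gamma\bs u}\le\frac12\|x_0\|^2+B\|\bs v\|+\|U^*\bs p\|\|u_0\|+\Xi .
\end{equation}

\emph{Step 2: the coupling term.} Let $a=Q^{-1}A\bs v$ and $k=Q^{-1}A(\bs h+\bs P)$. By (\ref{eq:form}),
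\[
\bs p=-(a+k),\qquad \bs u=-\big((I-Q)a+k\big).
\]
We have $\ip a{Qa}\le\|\bs v\|^2$ and $\|Q^{-1}A\|^2\le5/4$. Hence $\|a\|\le\sqrt{5/4}\,\|\bs v\|$, and (\ref{eq:U}) gives $\|Uk\|,\|U^*k\|\le\sqrt{5/4}\,B$.

The operator $\Gamma$ acts only on the time index, so it commutes with $(I-Q)^{1/2}$. Lemma~\ref{lem:three} yields
\[
\ip a{\Gamma(I-Q)a}\ge-2\ip a{(I-Q)a}\ge-\frac{2(1-q)}q\|\bs v\|^2 .
\]
Since $\|I-Q\|\le1/5$, the other three terms of $\ip{\bs p}{\Gamma\bs u}$ have total absolute value at most
\[
4\|a\|\|Uk\|+\tfrac45\|a\|\|U^*k\|+2\|U^*k\|\|Uk\|\le6B\|\bs v\|+\tfrac52B^2 .
\]
Moreover $\frac12-\frac{2(1-q)}q=\frac{5q-4}{2q}\ge\frac\mu2$ and $\|U^*\bs p\|\le3\|\bs v\|+2B$. Thus (\ref{eq:master}) implies
\[
V+\frac{250H^2}\mu+\frac\mu2\|\bs v\|^2\le\frac12\|x_0\|^2+7B\|\bs v\|+\frac52B^2+(3\|\bs v\|+2B)\|u_0\|+\Xi .
\]
By Young's inequality, the right side is at most
$\frac12\|x_0\|^2+\frac\mu4\|\bs v\|^2+(102B^2+19\|u_0\|^2)/\mu+\Xi$.
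Using $B^2\le2H^2+8\|\bs P\|^2$, we arrive at
\begin{equation}\label{eq:final}
\E\Big[V+\frac{H^2}\mu+\frac\mu4\|\bs v\|^2\Big]\le\frac12\|x_0\|^2+\frac{19\|u_0\|^2+816\,\E\|\bs P\|^2}{\mu}.
\end{equation}

\emph{Step 3: the outputs.} By (\ref{eq:second}),
\[
\theta_T\|Ax_T-y_T\|\le2\|U\bs u\|+\|u_0\|\le C(\|\bs v\|+B+\|u_0\|).
\]
A bound of the same form therefore holds for $\theta_T\|x-w_T\|$ when $x\in\{x_T,x_T^\sharp\}$. Smoothness and $\|h_T\|^2\le2Lf(w_T)$ give $f(x)\le2f(w_T)+L\|x-w_T\|^2$. Hence
\[
\theta_T^2\big(R(x,y_T)+\mu\|Ax_T-y_T\|^2\big)\le4V+C\mu\big(\|\bs v\|^2+B^2+\|u_0\|^2\big).
\]
Apply (\ref{eq:final}), use $R(x_T^\sharp,y_T)=F(x_T^\sharp)-F_*$, and undo the normalization.

Finally, admissibility gives $\mu\le5/\kappa-4$, with equality when $s\rho\|A\|^2=1$. One can make $s$ arbitrarily small while keeping $s\rho$ fixed. This proves the last assertion.
\end{proof}

\subsection*{Appendix C: Proof of Theorem~\ref{th:slow}}
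\begin{proof}
Use the normalization of Appendix B, but do not subtract affine functions. Thus $u_0=0$, $\|p_t\|\le M$, and $f$ is $\frac12$-smooth. Since $p_t\in\partial g(y_t)$ and $Ax_t-y_t=\cD u_t$, every $x$ satisfies
\[
F(x_t)-F(x)\le\ip{h_t+A^Tp_t}{x_t-x}+\tfrac14\|v_t\|^2+2M\|\cD u_t\| .
\]
Take $x=x_{t-1}$ and $x=0$ with the weights in (\ref{eq:sum}), and apply (\ref{eq:energy}):
\[
\theta_T^2(F(x_T)-F_*)\le\tfrac12\|x_0\|^2-\tfrac14\|\bs v\|^2+\|\bs P\|\|\bs v\|+2M\sum_t\theta_t^2\|\cD u_t\|+\Xi .
\]
Let $Y=M\theta_T\sqrt T$, so that $\|\bs u\|\le Y+\|\bs v\|$. By Cauchy--Schwarz and (\ref{eq:second}),
\[
2M\sum_t\theta_t^2\|\cD u_t\|\le2Y\|\Delta U\bs u\|\le8Y(Y+\|\bs v\|)\le136Y^2+\tfrac18\|\bs v\|^2 .
\]
Also $\|\bs P\|\|\bs v\|\le2\|\bs P\|^2+\frac18\|\bs v\|^2$. Take expectations, divide by $\theta_T^2\ge T^2/4$, and undo the normalization.
\end{proof}

\subsection*{Appendix D: Proofs of Theorem~\ref{th:lower} and Corollary~\ref{cor}}
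Three families of instances cover the parameter range, and the first is the main one. In all three lemmas $\sigma=0$ and $s,\rho$ are admissible.

Fix $\kappa'=(\kappa+5/4)/2$. Let $N=\lceil C_0T\rceil$ and $J=\lceil C_1N\rceil$, where $C_0,C_1\ge2$ are large constants that depend only on $\kappa$. Let $A$ be the positive diagonal matrix whose squared entries are
\begin{itemize}
\item the number $1$, in the first position;
\item the number $1/\kappa'$, repeated $N+2$ times;
\item $J$ equally spaced numbers $a_1=1/\kappa,\dots,a_J=1/\kappa'$, each repeated twice.
\end{itemize}

\begin{lemma}\label{lem:main}
Let $s\rho\ge T^{-2}$. There is a unit instance with $f=0$ and $x_0=0$ such that every $y$ in the linear span of $\{Ax_t,y_t:1\le t\le T\}$ satisfies
\[
g(y)-\min g\ge c\min\{1,\rho(s\rho)^{-1/4}\}/\sqrt T ,
\]
where $c>0$ depends only on $\kappa$.
\end{lemma}

\begin{proof}
The function $g$ will not depend on the first coordinate, which stays at $0$ and is omitted. Put $Q=s\rho AA^T$. We construct sequences with $X_0=p_0=0$ and
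\begin{equation}\label{eq:model}
\cD X_t=-Qp_t,\qquad Y_t=X_t-(I-Q)\cD p_t\qquad(1\le t\le N),
\end{equation}
together with a convex function $g_0$ such that $p_t\in\partial g_0(Y_t)$. For any $a>0$, Lemma~\ref{lem:form} then applies to
\begin{equation}\label{eq:scale}
g(y)=(a^2/\rho)\,g_0(\rho y/a)
\end{equation}
with multipliers $ap_t$. It shows that the iterates are $Ax_t=aX_t/\rho$, $y_t=aY_t/\rho$ and $u_t=a(I-Q)p_t/\rho$.

Set
\[
q=s\rho/\kappa',\qquad \omega=q^{1/4},\qquad \ell=\lceil\omega^{-2}\rceil,\qquad m=\lceil K\omega^{-2}\rceil .
\]
We will choose $K$ large and $\tau\in(0,1/3]$ small, both depending only on $\kappa$. In Steps 1--4 the constants $c,C$ depend on $\kappa$ but not on $K$ or $\tau$. Since $\omega^{-2}\le\sqrt{\kappa'}\,T$, we can choose $C_0$ so that $N\ge4m$.

The coordinates form three blocks, marked by superscripts $1,2,3$. In block $i$ we define affine functions $\phi^i_k$ with gradient $p_k^i$, and estimate
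\[
B^i(t,k)=\phi^i_t(Y^i_t)-\phi^i_k(Y^i_t),\qquad 1\le t,k\le N .
\]
We need the sum of the three gaps to be nonnegative. Block 3 makes the problem hard, but its gap can be negative. Block 2 rotates and compensates for this. Block 1 compensates for the error made while the rotation starts.

\emph{Step 1: the start-up block.} This is one coordinate, on which $Q=q$. Let $p^1_t=-\omega$ for $1\le t\le m$, let it increase linearly to $0$ on $[m,4m]$, and let it vanish afterwards. Define $X^1,Y^1$ by (\ref{eq:model}).

The increments $V_t=X^1_t-X^1_{t-1}$ satisfy $V_1=q\omega$ and $V_t=\beta_{t-1}V_{t-1}-qp^1_t\ge0$. Since $1-\beta_t\le C/t$, any product of distinct $\beta_t$ with $m/4\le t\le4m$ is at least $c$ when $K$ is large. Therefore
\begin{equation}\label{eq:clock}
V_t\ge V:=cq\omega m\quad(m/2\le t\le4m),\qquad X^1_{4m}\le q\omega(4m)^2\le64K^2\omega .
\end{equation}
We have $Y^1_1=\omega$, $Y^1_t=X^1_t$ for $2\le t\le m$, and $|Y^1_t-X^1_t|\le\omega/(3m)$ for $t>m$. As $qm^2\ge K^2$, a large $K$ ensures that $Y_1^1\le X^1_m$ and $\omega/(3m)\le V/4$.

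Let $\phi^1$ be the convex piecewise linear function with successive slopes $p^1_m<\dots<p^1_{4m}=0$ and breakpoints $(X^1_{t-1}+X^1_t)/2$ for $m<t\le4m$, equal to zero on its last piece. Let $\phi^1_k$ be its affine piece of slope $p_k^1$. Each $Y^1_t$ lies in the piece of slope $p^1_t$, at distance at least $V/4$ from all breakpoints. Consecutive slopes differ by $\omega/(3m)$. Hence
\begin{equation}\label{eq:B1}
B^1(t,k)\ge0\ \text{ always},\qquad B^1(t,k)\ge c\omega^6\ \text{ if }p^1_t\ne p^1_k .
\end{equation}

\emph{Step 2: the rotating block.} This block consists of $J$ planes, each identified with $\mathbb C$. On plane $j$, $Q$ equals $q_j=s\rho a_j\le1/\kappa'<4/5$. Define
\[
b_j=\sqrt{q_j/(1-q_j)},\qquad \omega_j=\arccos(1-b_j/2),\qquad \zeta_j=e^{-i\omega_j},\qquad \Lambda_j=(1-\zeta_j)^2=-b_j\zeta_j ,
\]
and $\nu_j=-(1-q_j)(\Lambda_j+\bar\Lambda_j)=(1-q_j)b_j(2-b_j)$. The numbers $b_j$ are at most $2-c$; this is where $\kappa>5/4$ is used. Consequently
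\[
c\omega\le\omega_j\le C\omega,\qquad |\Lambda_j|\ge c\omega^2,\qquad \nu_j\ge c\omega^2,\qquad |\Lambda_j-\bar\Lambda_j|\le C\omega^3 .
\]

Fix a smooth $\chi:\R\to[0,1]$ that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. On plane $j$ put
\[
z_t=\chi(t/m)e^{i\omega_jt},\qquad X_t=-q_jz_t/\Lambda_j,\qquad p_t=\cD z_t/\Lambda_j .
\]
The first equation in (\ref{eq:model}) holds. Since $|\Lambda_j|^2=q_j/(1-q_j)$, the second gives the exact identity
\begin{equation}\label{eq:factor}
Y-\nu_jp=-\frac{1-q_j}{\Lambda_j}\,(\cD-\bar\Lambda_j)(\cD-\Lambda_j)z .
\end{equation}

To estimate it, let $\Delta$ be the backward difference and $r_t=1-\beta_{t-1}$. Then $|\Delta^hr_t|\le Ct^{-h-1}$ for $h=0,1,2$ and $t\ge4$. Indeed, with $v=1/\theta_t$ we have $1/\theta_{t+1}=\psi(v)$, where $\psi(v)=2v/(v+\sqrt{v^2+4})=v+O(v^2)$. The quantity $r_{t+1}=1-(1-v)\psi(v)/v$ is analytic in $v$ and vanishes at $0$. Each difference in $t$ raises the order of vanishing by at least one.

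For any sequence $\alpha_t$ we have $(\cD-\Lambda_j)(\alpha_te^{i\omega_jt})=(\mathcal L\alpha)_te^{i\omega_jt}$, where
\[
(\mathcal L\alpha)_t=2\zeta_j(1-\zeta_j)\Delta\alpha_t+\zeta_j^2\Delta^2\alpha_t+r_t\zeta_j\big((1-\zeta_j)\alpha_{t-1}+\zeta_j\Delta\alpha_{t-1}\big).
\]
Take $\alpha_t=\chi(t/m)$. It vanishes for $t\le m$, and $|\Delta^h\alpha|\le Cm^{-h}$ for $h\le4$. Since $1/m\le\omega$, the product rule gives $|\Delta^h\mathcal L\alpha|\le C\omega m^{-h-1}$ for $h\le2$, and then $|\mathcal L^2\alpha|\le C\omega^2/m^2$. By (\ref{eq:factor}),
\begin{equation}\label{eq:err}
|p_t-z_t|\le\frac{C\omega}K,\qquad |Y_t-\nu_jp_t|\le\frac C{\omega^2}\Big(\frac{\omega^2}{m^2}+\frac{\omega^4}m\Big)\le\frac{C\omega^4}K .
\end{equation}

Stack the planes, each multiplied by $J^{-1/2}$, to obtain $X^2_t,Y^2_t,p^2_t,z^2_t$. The bounds (\ref{eq:err}) then hold in norm. Let $\nu$ be the diagonal operator equal to $\nu_j$ on plane $j$, and put $\phi^2_k(y)=\ip{p^2_k}y-\frac12\ip{p^2_k}{\nu p^2_k}$. With $\pi=p^2_t-p^2_k$, Young's inequality gives
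\begin{equation}\label{eq:B2}
B^2(t,k)=\tfrac12\ip\pi{\nu\pi}+\ip{Y^2_t-\nu p^2_t}\pi\ge c\omega^2\|\pi\|^2-C\omega^6/K^2 .
\end{equation}

The use of many frequencies prevents the rotation from returning close to an earlier position. Precisely,
\begin{equation}\label{eq:sep}
\frac1J\sum_j(1-\cos h\omega_j)\ge c\min\{1,h^2\omega^2\}\qquad(1\le h\le N).
\end{equation}
To see this, regard $\omega_j$ as a function of $a_j\in[1/\kappa,1/\kappa']$. Its derivative lies in $[c\omega,C\omega]$, so its range is an interval of length $2\Omega\ge c\omega$. The mean of $1-\cos(h\,\cdot)$ over that interval is at least $1-|\sin h\Omega|/(h\Omega)\ge c\min\{1,h^2\omega^2\}$. This proves (\ref{eq:sep}) with an integral over $a_j$ in place of the sum. The discretization error is at most $Ch\omega\min\{1,h\omega\}/J$, which is absorbed when $C_1$ is large.

For $\chi\in[0,1]$ and real $\varphi$ we have $|1-\chi e^{i\varphi}|\ge\frac12|1-e^{i\varphi}|$. So (\ref{eq:sep}) gives $\|z^2_t-z^2_k\|\ge c\min\{1,\omega|t-k|\}$ for $t\ge2m$ and all $k$. For large $K$, (\ref{eq:err}) and (\ref{eq:B2}) now give
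\begin{equation}\label{eq:B2late}
B^2(t,k)\ge c\omega^2\min\{1,\omega^2(t-k)^2\}\qquad(t\ge2m).
\end{equation}

\emph{Step 3: the hard block.} This block has $N+1$ coordinates, on which $Q=q$. Put
\[
p^3_t=\frac\tau\ell\sum_{\max\{2m,\,t-\ell\}<i\le t}e_i,\qquad \phi^3_k(y)=\ip{p^3_k}y ,
\]
and define $X^3,Y^3$ by (\ref{eq:model}). These sequences vanish for $t\le2m$. Each coordinate of $p^3$ sums over time to at most $\tau$. Hence $-q\tau(t-i+1)\le X^3_t[i]\le0$ for $i\le t$, and $X^3_t[i]=0$ for $i>t$.

It follows that $\ip{X^3_t}{p^3_t-p^3_k}\ge\ip{X^3_t}{p^3_t}\ge-q\tau^2\ell$ for all $k$. If $|t-k|\le\ell$, then $p^3_t-p^3_k$ is supported on $i>t-2\ell$ and has $\ell_1$-norm at most $2\tau|t-k|/\ell$. In that case the same inner product is at least $-4q\tau^2|t-k|$. Finally, $\|\cD p^3_t\|_1\le4\tau/\ell$, so $|\ip{\cD p^3_t}{p^3_t-p^3_k}|\le4\tau^2/\ell^2\le4q\tau^2$. Altogether,
\begin{equation}\label{eq:B3}
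B^3(t,k)\ge-8q\tau^2\min\{|t-k|,\ell\}\ge-16\tau^2\omega^2\min\{1,\omega^2(t-k)^2\}.
\end{equation}

\emph{Step 4: interpolation.} Let $\phi_k=\phi^1_k+\phi^2_k+\phi^3_k$. We claim that, for large $K$ and small $\tau$,
\begin{equation}\label{eq:interp}
\phi_t(Y_t)\ge\max\{0,\phi_k(Y_t)\}\qquad(1\le t,k\le N).
\end{equation}
First compare with $\phi_k$. For $t\ge2m$, use (\ref{eq:B1}), (\ref{eq:B2late}) and (\ref{eq:B3}). For $t<2m$ we have $B^3=0$. If $p^1_t\ne p^1_k$, then (\ref{eq:B1}) dominates the negative term in (\ref{eq:B2}). Otherwise $t=k$ or $t,k\le m$, and then $\phi_t=\phi_k$.

To compare with $0$, note that $\phi^1_{4m}$, $\phi^2_1$ and $\phi^3_1$ vanish identically. Thus $\phi_t(Y_t)=B^1(t,4m)+B^2(t,1)+B^3(t,1)$. This is nonnegative by the same estimates, since $p_t^1\ne p_{4m}^1$ for $t<2m$.

\emph{Step 5: the minimum.} For $H\ge64K^2\omega$ define
\[
g_0(y)=\max\Big\{-\frac{\tau H}{\sqrt{N+1}},\ \ y^3[N+1],\ \ \max_{1\le k\le N}\phi_k(y)\Big\}.
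\]
This function is convex and $3$-Lipschitz. The coordinate $y^3[N+1]$ vanishes at all $X_t$ and $Y_t$. So $g_0\ge0$ on their span, and (\ref{eq:interp}) gives $p_t\in\partial g_0(Y_t)$.

Consider the point
\[
X^\circ=\Big(X^1_{4m}+H,\ \ 0,\ \ -\frac H{\sqrt{N+1}}(1,\dots,1)\Big).
\]
By (\ref{eq:clock}), $\|X^\circ\|\le3H$. Every $\phi_k^i$ is nonpositive there. If $k\ge3m$, the entries of $p^3_k$ sum to $\tau$, so $\phi_k(X^\circ)\le-\tau H/\sqrt{N+1}$. If $k<3m$, then $p^1_k\le-\omega/3$, so $\phi_k(X^\circ)\le-\omega H/3\le-\tau H/\sqrt{N+1}$, because $N\ge\omega^{-2}$. Hence $X^\circ$ minimizes $g_0$, with value $-\tau H/\sqrt{N+1}$.

In (\ref{eq:scale}) take
\[
a=\min\Big\{\frac13,\ \frac\rho{192\sqrt\kappa K^2\omega}\Big\},\qquad H=\frac\rho{3\sqrt\kappa\,a}\ge64K^2\omega .
\]
Then $g$ is $1$-Lipschitz, and the minimizer $x_*=aA^{-1}X^\circ/\rho$ has norm at most $1$. On the span of the iterates, $g-\min g\ge a\tau/(3\sqrt{\kappa(N+1)})$. This is the stated bound.
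\end{proof}

The second lemma handles short steps.

\begin{lemma}\label{lem:short}
There is a unit instance with $g=0$ on which the three errors in Theorem~\ref{th:lower}(ii) are at least $\frac18\min\{1,1/(sT^2)\}$.
\end{lemma}
\begin{proof}
Only the first coordinate is used. Let $\lambda=\frac14\min\{1,1/(sT^2)\}$ and $x_0=0$. Let $f(x)=\frac12(x-1)^2$ for $|x-1|\le\lambda$, and $f(x)=\lambda|x-1|-\lambda^2/2$ otherwise. By induction, $\cD x_t=u_t=s\lambda$ and $0\le\hat x_{t-1}\le x_t\le s\lambda t^2\le1/4$ for $1\le t\le T$. Also $y_1=0$ and $y_t=x_t$ for $t\ge2$. On $[0,1/4]$ we have $f\ge\lambda/2$.
\end{proof}

The third lemma handles small penalties. It is a quantitative form of the spiral described in \cite{poon}.

\begin{lemma}\label{lem:floor}
Let $d=1$, $A=1$, $g=\lambda|\cdot|$ and $q=s\rho\le1/2$. For every $T$ and $r>0$ there are $|x_0|\le r$ and $|p_*|\le\lambda/4$ such that, for $f(x)=-p_*x$,
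\[
F(x_T)-F_*\ge c\lambda\min\{r,\lambda\sqrt{s/\rho}\},
\]
where $c>0$ is absolute.
\end{lemma}
\begin{proof}
Let $b=\sqrt{q/(1-q)}\le1$ and $Z_t=x_t+ib(u_t-p_*/\rho)$. With $y_t=0$, equations (\ref{eq:form}) become
\begin{equation}\label{eq:spiral}
Z_t=\frac{\hat Z_{t-1}}{1-ib},\qquad p_t=p_*+\frac{\rho\operatorname{Im}Z_t}{\sqrt{q(1-q)}} .
\end{equation}
They describe the algorithm as long as $|p_t|\le\lambda$. We first show that every nonzero solution of (\ref{eq:spiral}) satisfies
\begin{equation}\label{eq:mono}
|Z_T|\ge c\max_{0\le t\le T}|Z_t| .
\end{equation}
Put $z_t=\hat Z_t/Z_t-1$ and $n_t=|1+z_t|^2-1$. Then $z_0=0$ and
\[
z_{t+1}=\beta_{t+1}\frac{z_t+ib}{1+z_t},\qquad \frac{|Z_{t+1}|^2}{|Z_t|^2}=\frac{1+n_t}{1+b^2}.
\]
Multiplying out $(z_t+ib)(1+\bar z_t)$ shows that $z_t$ stays in the closed first quadrant, so these ratios are well defined. It also shows that
\[
\operatorname{Im}z_{t+1}\ge\frac{\beta_{t+1}b}{1+n_t},\qquad
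n_{t+1}\ge\beta_{t+1}^2\,\frac{n_t+2|z_t|^2+4b\operatorname{Im}z_t+b^2}{1+n_t}.
\]
Consider times late enough that all remaining weights are at least $0.96$.

Suppose $n_t\ge b^2$. Then $n_t(1-1.1b^2)+2|z_t|^2\ge0.1b^2$. This is immediate for $b^2\le0.8$. For $b^2>0.8$, the inequality $n_t\le2|z_t|+|z_t|^2$ gives $|z_t|\ge1/3$, and then $2|z_t|^2\ge0.1(1+n_t)$, which suffices. Hence $n_{t+1}\ge1.1\,(0.96)^2b^2\ge b^2$.

Suppose instead that $n_t,n_{t+1}<b^2$. Then $\operatorname{Im}z_{t+1}\ge0.48b$, so $n_{t+2}\ge(0.96)^2(2.92/2)\,b^2\ge b^2$.

Thus $|Z_t|$ is nondecreasing after an absolute number of steps. Each earlier step loses at most a factor $\sqrt2$. This proves (\ref{eq:mono}).

Now choose $Z_0\in\mathbb C$ so that $Z_T$ is real and $\max_{t\le T}|Z_t|=\min\{r,\lambda\sqrt q/(4\rho)\}$. Since $Z_0=x_0-ibp_*/\rho$, this determines $x_0$ and $p_*$, with $|x_0|\le r$ and $|p_*|\le\lambda/4$. By (\ref{eq:spiral}), $|p_t|\le\lambda$ for $t\le T$. Finally, $F(x_T)-F_*\ge\frac34\lambda|Z_T|$ and $\sqrt q/\rho=\sqrt{s/\rho}$.
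\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
Write $\bar q=s\rho\le1$. For (ii), use Lemma~\ref{lem:main} if $\bar q\ge T^{-2}$; there $p_*=0$ and $R(\bar x,\bar y)=g(\bar y)-\min g$. If $\bar q<T^{-2}$, use Lemma~\ref{lem:short} and $1/(sT^2)>\rho$.

For (i), first let $\sigma=0$. If $\bar q>1/2$, then $\rho>1/2$ and (ii) applies. Otherwise Lemma~\ref{lem:floor}, used in the first coordinate with $\lambda=r=1$, gives an instance with error at least $c\min\{1,\sqrt{\bar q}/\rho\}$. There are three cases.
\begin{itemize}
\item If $\bar q\ge T^{-2}$ and $\rho\ge\bar q^{1/4}$, Lemma~\ref{lem:main} gives the bound.
\item If $\bar q\ge T^{-2}$ and $\rho<\bar q^{1/4}$, then $\sqrt{\bar q}/\rho\ge\bar q^{1/4}\ge T^{-1/2}$.
\item If $\bar q<T^{-2}$, then $\sqrt{\bar q}/\rho=s/\sqrt{\bar q}\ge sT$. One of $sT$ and $1/(sT^2)$ is at least $T^{-1/2}$, so Lemma~\ref{lem:floor} or Lemma~\ref{lem:short} gives the bound.
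\end{itemize}

Now add noise. The multiplier $p_t$ is a $1$-Lipschitz function of $\rho A\hat x_{t-1}+\rho\hat u_{t-1}$, by the Moreau decomposition. Since $s,s\rho,L_f,\|A\|\le1$, one iteration in the variables $(x/s,\rho u)$ is Lipschitz in the two previous states and in $P_t$, with an absolute constant. The noise therefore moves $x_T$ by at most $C^T\sum_t\|P_t\|$. The function $F$ is $2$-Lipschitz and the dimension is $O_\kappa(T)$. So half of the lower bound survives in expectation for all $\sigma\le\sigma_0(T,\kappa)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
By (\ref{eq:sigma}), $\sigma^2d\le16T\xi^2$. For (i), use Theorem~\ref{th:fast} with fixed $s,\rho$ and $T=\lceil\xi^{-1/2}\rceil$. For the upper bound in (ii), use Theorem~\ref{th:slow} with $T=\lceil\xi^{-2}\rceil$, $s=T^{-3/2}/2$ and $\rho=T^{3/2}$.

For the lower bound, fix $\epsilon,\delta$ and $\xi_0\in(0,1)$. Take the direct sum of the matrices of Theorem~\ref{th:lower} over all $T\le\xi_0^{-2}$. Pad it with an identity block to size $d=\lfloor\xi_0^2n^2\epsilon^2/\log(1/\delta)\rfloor$. For large $n$ this is possible, $\xi\in[\xi_0/2,\xi_0]$, and $\sigma\le\sigma_0(T,\kappa)$ for all these $T$. The algorithm acts separately on the blocks when $f$ and $g$ depend on only one of them. So for each such $T$ and each tuning, some instance has error at least $c/\sqrt T$. Error $O(\xi)$ thus requires $T=\Omega(\xi^{-2})$.
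\end{proof}

\subsection*{Appendix E: Proof of Theorem~\ref{th:graph}}
\begin{proof}
Since $\|A\|^2=1+\|W\|^2\ge3$, admissibility gives $s\rho\le1/3$. Let $x'_t$, $p'_t$ and $p'_*$ be the scalar iterates, multipliers and coefficient from Lemma~\ref{lem:floor}. Put $x_*=H(0,1,\dots,d-1)$ with $H>0$. Every row $a^T$ of $A$ other than $e_1^T$ satisfies $|a^Tx_*|\ge H$. Define
\[
f(x)=-p'_*\,x[1]-\lambda\sum_{a\ne e_1}\operatorname{sign}(a^Tx_*)\,a^Tx .
\]
Then $F(x)\ge\lambda|x[1]|-p'_*x[1]\ge0=F(x_*)$.

Let $x_t=x_*+x'_te_1$. Let $p_t$ equal $p'_t$ on the row $e_1^T$ and $\lambda\operatorname{sign}(a^Tx_*)$ on every other row $a^T$. The first equation in (\ref{eq:form}) holds, and we define $u_t,y_t$ by the other two. On the row $e_1^T$, $y_t$ agrees with the scalar iterate. On any other row it differs from $a^Tx_*$ by an amount that does not depend on $H$. So for large $H$ we have $p_t\in\partial g(y_t)$ for all $t\le T$. By Lemma~\ref{lem:form} these are the iterates of the algorithm, and the bound follows from Lemma~\ref{lem:floor}.
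\end{proof}

\begin{thebibliography}{99}
\bibitem{dwork} C.~Dwork and A.~Roth, ``The algorithmic foundations of differential privacy,'' \emph{Found. Trends Theor. Comput. Sci.}, vol.~9, 2014.
\bibitem{xu} T.~Xu, F.~Shang, Y.~Liu, H.~Liu, L.~Shen, and M.~Gong, ``Differentially private ADMM algorithms for machine learning,'' arXiv:2011.00164, 2020.
\bibitem{goldstein} T.~Goldstein, B.~O'Donoghue, S.~Setzer, and R.~Baraniuk, ``Fast alternating direction optimization methods,'' \emph{SIAM J. Imaging Sci.}, vol.~7, 2014.
\bibitem{franca} G.~Fran\c{c}a, D.~P. Robinson, and R.~Vidal, ``A nonsmooth dynamical systems perspective on accelerated extensions of ADMM,'' arXiv:1808.04048, 2018.
\bibitem{poon} C.~Poon and J.~Liang, ``Trajectory of alternating direction method of multipliers and adaptive acceleration,'' arXiv:1906.10114, 2019.
\bibitem{ouyang} Y.~Ouyang, Y.~Chen, G.~Lan, and E.~Pasiliao, ``An accelerated linearized alternating direction method of multipliers,'' \emph{SIAM J. Imaging Sci.}, vol.~8, 2015.
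\bibitem{lilin} H.~Li and Z.~Lin, ``Accelerated alternating direction method of multipliers: An optimal $O(1/K)$ nonergodic analysis,'' arXiv:1608.06366, 2016.
\bibitem{condat} L.~Condat, A.~Sadiev, and P.~Richt\'arik, ``A Nesterov-accelerated primal-dual splitting algorithm for convex nonsmooth optimization,'' arXiv:2604.09245, 2026.
\bibitem{davis} D.~Davis and W.~Yin, ``Convergence rate analysis of several splitting schemes,'' in \emph{Splitting Methods in Communication, Imaging, Science, and Engineering}. Springer, 2016.
\bibitem{kuru} N.~Kuru, \c{S}.~\.{I}. Birbil, M.~G\"urb\"uzbalaban, and S.~Y{\i}ld{\i}r{\i}m, ``Differentially private accelerated optimization algorithms,'' \emph{SIAM J. Optim.}, vol.~32, pp.~795--821, 2022.
\bibitem{cyffers} E.~Cyffers, A.~Bellet, and D.~Basu, ``From noisy fixed-point iterations to private ADMM for centralized and federated learning,'' in \emph{Proc. ICML}, 2023.
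\bibitem{chan} T-H.~H. Chan, H.~Xie, and M.~Zhao, ``Privacy amplification by iteration for ADMM with (strongly) convex objective functions,'' arXiv:2312.08685, 2023.
\bibitem{nesterov} Y.~Nesterov, ``A method of solving a convex programming problem with convergence rate $O(1/k^2)$,'' \emph{Soviet Math. Dokl.}, vol.~27, 1983.
\bibitem{beck} A.~Beck and M.~Teboulle, ``A fast iterative shrinkage-thresholding algorithm for linear inverse problems,'' \emph{SIAM J. Imaging Sci.}, vol.~2, 2009.
\bibitem{lessard} L.~Lessard, B.~Recht, and A.~Packard, ``Analysis and design of optimization algorithms via integral quadratic constraints,'' \emph{SIAM J. Optim.}, vol.~26, 2016.
\bibitem{devolder} O.~Devolder, F.~Glineur, and Y.~Nesterov, ``First-order methods of smooth convex optimization with inexact oracle,'' \emph{Math. Program.}, vol.~146, 2014.
\bibitem{taylor} A.~B. Taylor, J.~M. Hendrickx, and F.~Glineur, ``Smooth strongly convex interpolation and exact worst-case performance of first-order methods,'' \emph{Math. Program.}, vol.~161, 2017.
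\bibitem{goujaud} B.~Goujaud, A.~Taylor, and A.~Dieuleveut, ``Provable non-accelerations of the heavy-ball method,'' arXiv:2307.11291, 2023.
\bibitem{nemirovski} A.~S. Nemirovski and D.~B. Yudin, \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
\bibitem{mironov} I.~Mironov, ``R\'enyi differential privacy,'' in \emph{Proc. IEEE CSF}, 2017.
\bibitem{bassily} R.~Bassily, A.~Smith, and A.~Thakurta, ``Private empirical risk minimization: Efficient algorithms and tight error bounds,'' in \emph{Proc. IEEE FOCS}, 2014.
\end{thebibliography}

\end{document}
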